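\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The optimal gain from shrinkage under a matrix loss function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n\times p$ matrix of normal means $\Theta$ is to be estimated under a
$p\times p$ matrix quadratic loss, with $n\ge3$. Columnwise shrinkage is known
to dominate the data matrix, but the known result reduces the risk by a
fraction less than $4/p$. We give an estimator, based on the largest singular
value of the data, which dominates for every $p$, whether or not the variance
is known. For unit variance it reduces the risk of every linear combination of
the columns by a fraction at least of order $n/(n+\|\Theta\|^2+\sqrt{np})$. No
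dominating estimator achieves a better order on any operator norm ball. In
particular, the best possible relative gain has order $\min(1,\sqrt{n/p})$. For
fixed $n$, the order $p^{-1/2}$ is also attained for symmetric non-normal
errors under moment conditions.
\end{abstract}

\section{Introduction}

Let $x$ be a random $n$-vector with mean $\theta$, and let $g$ be a shrinkage
function, computed from $x$ and perhaps an auxiliary variable. Under squared
error loss, $x-ag$ improves on $x$ for all $0<a<2$ as soon as the cross-product
inequality
\begin{equation}\label{eq:cp}
E\{(x-\theta)^Tg\}\ \ge\ E(g^Tg)\ >\ 0
\end{equation}
holds for all $\theta$. The standard example is $x\sim N_n(\theta,I_n)$,
$n\ge3$, with $g=(n-2)x/|x|^2$ \citep{JS,Stein81}.

Now let $X$ be an $n\times p$ matrix with mean $\Theta$, and give an estimator
$\hat\Theta$ the matrix risk
\[
R(\hat\Theta,\Theta)=E\{(\hat\Theta-\Theta)^T(\hat\Theta-\Theta)\}.
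\]
Risks are compared in the positive semidefinite order $\succeq$. To dominate
$X$, therefore, an estimator must do as well as $X\alpha$ in estimating
$\Theta\alpha$ for every $\alpha\in\mathbb R^p$. Our starting point is the main
result of \citet{AKS}.

\begin{Theorem}[Abu-Shanab, Kent and Strawderman]\label{th:aks}
Assume that the columns of $X$, with their auxiliary variables, are
independent. Let the $j$th column of $G$ be a shrinkage function for the $j$th
column of $X$ which satisfies \eqref{eq:cp}. Then $X-aG$ dominates $X$ for
$0<a<2/p$.
\end{Theorem}

Those authors also show that $2/p$ cannot be increased in the James--Stein
case. This restriction severely limits the improvement. For independent
$N(\theta_{ij},\sigma^2)$ entries, define the \emph{gain} of an estimator by
\begin{equation}\label{eq:gain}
\Delta(\hat\Theta,\Theta)=nI_p-R(\hat\Theta,\Theta)/\sigma^2 .
\end{equation}
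Take $\sigma=1$, and let $\delta_j\ge\gamma_j$ be the two expectations in
\eqref{eq:cp} for column $j$. Then $\delta_j^2\le n\gamma_j\le n\delta_j$, so
every estimator covered by Theorem~\ref{th:aks} has
\begin{equation}\label{eq:old}
\Delta_{jj}=2a\delta_j-a^2\gamma_j<4n/p\qquad\text{for all $j$ and $\Theta$.}
\end{equation}

Our aim is to find how much can really be gained. We construct a shrinkage
function for which \eqref{eq:cp} holds as a matrix inequality, so that the
whole interval $0<a<2$ is available for every $p$. For $p\ge n$, its gain near
the origin has order $n\sqrt{n/p}$ in every direction. This exceeds
\eqref{eq:old} by a factor of order $\sqrt{np}$, and we prove that no
dominating estimator can do better by more than an absolute constant factor.

The closest later work is that of \citet{MS}. They prove that the estimator
$X\{I_p-(n-p-1)(X^TX)^{-1}\}$ of \citet{EM72} dominates $X$ under the matrix
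loss, with gain $(n-p-1)I_p$ at the origin, and they develop a theory of matrix
superharmonic priors. \citet{Mat22,Mat23} gives an oracle inequality for this
estimator and studies other singular value shrinkers. The Efron--Morris
estimator, however, needs $n\ge p+2$. The Stein-type constructions of
\citet{MS} make sense for all $p$. They correspond to columnwise shrinkage and
to $(1-c/\|X\|_F^2)X$ with $0<c\le2(n-2)$. The latter has
$\tr\Delta=c(2np-4-c)E\|X\|_F^{-2}\le2c$, so its average gain is again below
$4n/p$. We know of no published result which gives a better order as $p$ grows,
or which determines the best order.

The estimator is constructed in Section~2 and shown to be optimal in
Section~3. Section~4 treats non-normal errors, and Section~5 describes what is
left open. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator
norm, $\|\cdot\|_F$ the Frobenius norm, $\langle A,B\rangle=\tr A^TB$, and
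$\|\cdot\|_j$ the $L^j$ norm of a random variable.

\section{Normal data}

Let the entries of $X$ be independent $N(\theta_{ij},\sigma^2)$ variables. If
$\sigma^2$ is known, set $s=\sigma^2$ and $\eps=0$. If it is unknown, suppose
that $u\sim\sigma^2\chi^2_\nu$, $\nu\ge1$, is observed independently of $X$,
and set $s=u/(\nu+2)$ and $\eps=4/(\nu+2)$. In both cases put
\[
q=\frac{p-1}{1+\eps},\qquad k=4+\eps q,\qquad \lambda=\|X\|^2,\qquad
r=\lambda/s .
\]
Let $d=d(r)$ be the positive solution of
\begin{equation}\label{eq:d}
r=d+\frac{qd}{d+k},
\end{equation}
that is, $d=\frac12[r-q-k+\{(r-q-k)^2+4kr\}^{1/2}]$. Thus $d$ is a smoothed
positive part of $r-q$. The proposed estimator is
\begin{equation}\label{eq:est}
\hat\Theta_a=X-aG,\qquad G=(n-2)X/d .
\end{equation}
When $p=1$ we have $d=r$, and \eqref{eq:est} is the James--Stein estimator for
known or unknown variance. The next theorem is our main result.

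\begin{Theorem}\label{th:main}
Let $n\ge3$ and $p\ge1$.
\begin{enumerate}
\item[(i)] For all $\Theta$ and $\sigma^2$, the matrix cross-product inequality
\begin{equation}\label{eq:mcp}
\begin{split}
\tfrac12E\{(X-\Theta)^TG+G^T(X-\Theta)\}
&\succeq\sigma^2(n-2)^2E(1/d)\,I_p\\
&\succeq E(G^TG)
\end{split}
\end{equation}
holds. Hence $\hat\Theta_a$ strictly dominates $X$ for $0<a<2$, with
\begin{equation}\label{eq:dom}
\Delta(\hat\Theta_a,\Theta)\succeq a(2-a)(n-2)^2E(1/d)\,I_p .
\end{equation}
\item[(ii)] Write $t=\|\Theta\|^2/\sigma^2$ and $m=\min(n,p)$. If $\sigma^2$ is
known, then $E(1/d)\ge1/B(t)$, where
\begin{equation}\label{eq:B}
B(t)=n+2+t+4\sqrt{mt}+2(n+1)\sqrt{p/n}\ \le\ 4(n+t+\sqrt{np}).
\end{equation}
If $\sigma^2$ is unknown and $\nu\ge p/n$, then
$E(1/d)\ge c_0/(n+t+\sqrt{np})$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By scaling, take $\sigma=1$. We check \eqref{eq:mcp} along a unit vector
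$\alpha$. Multiplying $X$ on the right by an orthogonal matrix leaves $\lambda$
unchanged, so we may assume that $y=X\alpha$ is the first column of $X$. The
proof integrates by parts once along this column and once along a row
determined by it.

\emph{Preliminaries.} The right side of \eqref{eq:d} is concave in $d$,
vanishes at $0$, and has derivative at least $1$. With primes denoting
derivatives in $r$, it follows that
\begin{equation}\label{eq:dprop}
0<d'\le1,\qquad 1\le\frac{rd'}{d}\le\frac rd=1+\frac{q}{d+k},\qquad r\le d+q .
\end{equation}
Define two functions of $r$ by
\[
K=\frac1{d^2}\Big(1+\frac{\eps q}{d+k}\Big),\qquad
h=\frac{dK}{d+k}=\frac{d+k+\eps q}{d(d+k)^2}.
\]
Then
\[
-\frac{h'}{h}=d'\Big(\frac1d+\frac2{d+k}-\frac1{d+k+\eps q}\Big).
\]
The bracket is at least $1/d$. It is at most $2/d$, because $\eps q\le k$ and
$2/(d+k)\le1/d+1/(d+2k)$. Therefore
\begin{equation}\label{eq:h}
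h/r\le-h'\le2h/d .
\end{equation}
For a constant $C$ depending only on $p$ and $\eps$, we have $r/d\le C$ and
$1/d\le Cs/|y|^2$. Each integrand in \eqref{eq:key}--\eqref{eq:last} below is
bounded by a multiple of $(1+s)(1+1/d)$, which is integrable since $n\ge3$.

The function $\lambda$ is locally Lipschitz in $X$. Almost everywhere its
gradient is $2\xi\xi^TX$, where $\xi$ is a leading unit eigenvector of $XX^T$.
In particular,
\begin{equation}\label{eq:grady}
y^T\nabla_y\lambda=2(\xi^Ty)^2\le2|y|^2 .
\end{equation}
We also need the identity
\begin{equation}\label{eq:chi}
E\{f(r)\mid X\}
=E\big[s^{-1}\{(1-\eps)f(r)-\tfrac12\eps rf'(r)\}\bigm| X\big]
\end{equation}
for $f=h$ and $f=d^{-2}$. It is trivial for known variance. Otherwise it is the
chi-squared identity $EF(u)=E\{(\nu-2)F(u)/u+2\,dF/du\}$ \citep[cf.][]{EM76}
with $F(u)=f(\lambda/s)$. There are no boundary terms, since $F(u)=O(u^2)$.

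\emph{Integration along a row.} We claim that
\begin{equation}\label{eq:key}
E(|y|^2K/s)\le E(1/d).
\end{equation}
For $p=1$ this is an identity, so let $p\ge2$. Condition on $y$ and $s$, and
multiply $X$ on the left by an orthogonal matrix, depending only on $y$, which
brings it to the form
\[
\begin{pmatrix}|y|&z^T\\0&Y\end{pmatrix}.
\]
Conditionally, $z\sim N_{p-1}(\zeta,I)$ for some $\zeta$, independently of $Y$.
Put $w=\lambda-|y|^2$. Then
\begin{equation}\label{eq:z}
|z|^2\le w,\qquad 0\le z^T\nabla_z\lambda\le2w .
\end{equation}
The first bound holds because $\lambda$ is at least the squared length of the
first row. For the second, work in the rotated coordinates. The first row of
$2\xi\xi^TX$ has inner product $2\lambda\xi_1^2$ with the first row of $X$, and
the first entry contributes $2|y|^2\xi_1^2$ to this. Hence
$z^T\nabla_z\lambda=2w\xi_1^2$.

Changing the signs of the first row and the first column shows that $\lambda$,
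and so $h$, is even in $z$. Pairing $z$ with $-z$ then shows that the
conditional mean of $(\zeta^Tz)h$ is nonnegative. Stein's identity in $z$ now
gives
\[
E(|z|^2h)\ge E\{(p-1)h+h'\,z^T\nabla_z\lambda/s\}.
\]
Apply \eqref{eq:chi} to the left side. By \eqref{eq:h} and $\eps\le4/3$, the
factor $(1-\eps)h-\frac12\eps rh'$ is nonnegative. Hence \eqref{eq:z},
\eqref{eq:h} and $r\le d+q$ give, in turn,
\begin{equation}\label{eq:row}
\begin{split}
(p-1)E(h)&\le E\Big[\frac ws\big\{(1-\eps)h-(2+\tfrac12\eps r)h'\big\}\Big]\\
&\le E\Big[\frac{wh}s\Big\{1-\eps+\frac{4+\eps r}{d}\Big\}\Big]\\
&\le E\Big[\frac{wh}{s}\Big(1+\frac kd\Big)\Big]=E(wK/s).
\end{split}
\end{equation}
On the other hand, \eqref{eq:d} and $h\ge1/\{d(d+k)\}$ give
\[
rK=dK+qh=\frac1d+\frac{\eps q}{d(d+k)}+qh\le\frac1d+(p-1)h .
\]
Since $|y|^2/s=r-w/s$, taking expectations and subtracting \eqref{eq:row}
proves \eqref{eq:key}.

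\emph{Integration along the column.} With $s$ and the other columns fixed,
$y/d$ is locally Lipschitz away from $y=0$. It is $O(|y|^{-1})$ and its
derivatives are $O(|y|^{-2})$, so Stein's identity applies. Using
\eqref{eq:grady}, $d'/d^2\le K$ and \eqref{eq:key}, we get
\[
E\frac{(y-\Theta\alpha)^Ty}{d}
=E\Big(\frac nd-\frac{d'\,y^T\nabla_y\lambda}{sd^2}\Big)\ge(n-2)E(1/d).
\]
Also, by \eqref{eq:chi}, \eqref{eq:dprop} and \eqref{eq:key},
\begin{equation}\label{eq:last}
E\frac{|y|^2}{d^2}
=E\Big[\frac{|y|^2}{sd^2}\Big\{1+\eps\Big(\frac{rd'}d-1\Big)\Big\}\Big]
\le E(|y|^2K/s)\le E(1/d).
\end{equation}
These two inequalities are \eqref{eq:mcp}. Expanding the risk of $X-aG$ gives
\eqref{eq:dom}.

\emph{Size of the gain.} Let $Z=X-\Theta$. We use the standard bounds
$E\|Z\|\le\sqrt n+\sqrt p$ \citep[Theorem II.13]{DS} and
$\operatorname{var}\|Z\|\le1$, the latter from the Gaussian Poincar\'e
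inequality. Expand $X^TX$ if $p\le n$, and $XX^T$ otherwise. By the singular
value decomposition of $\Theta$, each cross term has norm at most $\sqrt t$
times that of an $m\times m$ standard normal matrix. Thus
\[
E\lambda\le\bar\lambda:=t+4\sqrt{mt}+(\sqrt n+\sqrt p)^2+1 .
\]
In terms of $\phi=1/d$, equation \eqref{eq:d} reads $r=1/\phi+q/(1+k\phi)$.
This function is convex and decreasing, and so is its inverse. Jensen's
inequality therefore gives $E\{1/d(\lambda)\}\ge1/d(\bar\lambda)$.

Since $d(\bar\lambda)\ge\bar\lambda-q\ge2\sqrt{np}$, we have
\[
d(\bar\lambda)=\bar\lambda-q+\frac{qk}{d(\bar\lambda)+k}
\le\bar\lambda-(p-1)+\eps q+\frac k2\sqrt{p/n}.
\]
For known variance the right side is $B(t)$, and the inequality in \eqref{eq:B}
follows from $4\sqrt{mt}\le2n+2t$. For unknown variance with $\nu\ge p/n$ we
have $\eps q\le4n$, so $d(\bar\lambda)\le8(n+t+\sqrt{np})$. By independence,
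$E\{1/d(\lambda/s)\}\ge P(s\ge1)/d(\bar\lambda)$. Finally,
$P(s\ge1)=P(\chi^2_\nu\ge\nu+2)$ is positive and tends to $1/2$ as
$\nu\to\infty$, so it is bounded away from zero.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] An interval for $a$ can always be lengthened by rescaling $G$, so the
strength of the theorem lies in the size of the gain. Take $\Theta=0$, $a=1$
and known variance. For $n=p=100$ the gain exceeds $31$ in every direction,
whereas \eqref{eq:old} allows less than $4$. For $n=100$ and $p=10^4$ the
corresponding figures are $4.5$ and $0.04$. The Efron--Morris estimator is
available in neither case.

\item[(b)] The argument does not bound the unbiased risk estimate pointwise.
For that one would like $|X\alpha|^2/s\le d$ for all unit $\alpha$, which fails
in the leading singular direction when $p>1$. Inequality \eqref{eq:key} is an
averaged substitute, valid for each fixed $\alpha$. It is what allows about $p$
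to be subtracted from the denominator.

\item[(c)] If each column comes with its own independent chi-squared estimate
of a common $\sigma^2$, pooling them gives $\nu\ge p$. The condition in (ii)
then holds automatically.
\end{enumerate}

\section{Limits to improvement}

In this section $\sigma^2=1$ is known. Call an estimator \emph{minimax} if
$\Delta(\hat\Theta,\Theta)\succeq0$ for all $\Theta$. The largest gain that a
minimax estimator can guarantee, in all directions and throughout a ball, is
\[
\Gamma(\tau)=\sup_{\hat\Theta\ \mathrm{minimax}}\ \inf_{\|\Theta\|^2\le\tau}
\lambda_{\min}\{\Delta(\hat\Theta,\Theta)\},\qquad\tau\ge0 .
\]

\begin{Theorem}\label{th:opt}
Let $n\ge3$ and $p\ge1$.
\begin{enumerate}
\item[(i)] Every minimax estimator satisfies, at every $\Theta$,
\[
p^{-1}\tr\Delta(\hat\Theta,\Theta)\le55\,n\sqrt{n/p}.
\]
\item[(ii)] For all $\tau\ge0$,
\[
\frac1{36}\,\frac{n^2}{n+\tau+\sqrt{np}}\ \le\ \Gamma(\tau)\ \le\
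60\,\frac{n^2}{n+\tau+\sqrt{np}} .
\]
\item[(iii)] If $n\to\infty$ and $\sqrt{np}=o(n+\tau)$, then
$\Gamma(\tau)\sim n^2/(n+\tau)$.
\end{enumerate}
The lower bounds in (ii) and (iii) are achieved by $\hat\Theta_1$ in
\eqref{eq:est}, which does not depend on $\tau$.
\end{Theorem}

\begin{proof}
We use the following theorem of \citet[Theorem 1]{Chen}. If $g$ is a standard
normal vector, $F$ is convex, and $Ee^{jF(g)}<\infty$ for all real $j$, then
$\Psi(j)=j^{-1}\log Ee^{jF(g)}$, with $\Psi(0)=EF(g)$, is convex on
$\mathbb R$. When $Ee^{F(g)}=1$, convexity gives $\Psi(-3)\ge-4\Psi(2)$, that
is,
\begin{equation}\label{eq:chen}
Ee^{-3F(g)}\le\{Ee^{2F(g)}\}^6 .
\end{equation}
This consequence is also drawn by \citet[Proposition 2.4]{CNZ}.

Part (i) is trivial for $p\le n$, so let $p>n$. Minimaxity is preserved on
replacing $\hat\Theta(X)$ by $\hat\Theta(X+\Theta_0)-\Theta_0$, so it is enough
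to consider the point $\Theta=0$. Write $E_0$ for expectation there, and put
$H=X-\hat\Theta$. Then
\begin{equation}\label{eq:tr}
\tr\Delta(\hat\Theta,0)=2E_0\langle H,X\rangle-E_0\|H\|_F^2
\le2E_0\langle H,X\rangle .
\end{equation}

\emph{A rank one prior.} Put $\eta=\frac14\sqrt{p/n}$ and
$\beta=\eta/(1+\eta)$. Let $\Theta=\theta v^T$, where
$\theta\sim N_n(0,\eta I)$ and $v$ is independent of $\theta$ and uniform on
the unit sphere of $\mathbb R^p$. Write $E_1$ for expectation under the joint
law of $(\theta,v,X)$. Let $L(X)$ be the marginal density of $X$ relative to
its law at $\Theta=0$. Given $v$, the variables
\[
y=Xv\sim N_n(0,(1+\eta)I),\qquad
W=XX^T-yy^T\sim\text{Wishart}_n(p-1,I)
\]
are independent. Moreover $E_1(\theta\mid X,v)=\beta y$, with mean squared
error $n\beta$. Minimaxity in the direction $v$ gives
\[
n\ge E_1|\hat\Theta v-\theta|^2=n\beta+E_1|\hat\Theta v-\beta y|^2 .
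\]
So both terms of $Hv=(1-\beta)y-(\hat\Theta v-\beta y)$ have mean square at
most $n/(1+\eta)$, and
\begin{equation}\label{eq:Hv}
E_1|Hv|^2\le4n/(1+\eta).
\end{equation}

\emph{Return to the origin.} Given $X$, the density of $v$ on the sphere is
proportional to $\exp(\beta|Xv|^2/2)$. For fixed vectors $b$ and $c$, the
tangent field $(c^Tv)\{b-(b^Tv)v\}$ has spherical divergence
$b^Tc-p(b^Tv)(c^Tv)$. Integration by parts on the sphere therefore yields
\[
I_p=E_1\{(pv-\beta X^TXv+\beta|Xv|^2v)v^T\mid X\}.
\]
Multiplying on the left by $X$ gives $X=E_1(fv^T\mid X)$, where
$f=(pI_n-\beta W)y$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
E_0\langle H,X\rangle=E_1(L^{-1}f^THv)
\le(E_1|Hv|^2)^{1/2}(E_1|f|^4)^{1/4}(E_0L^{-3})^{1/4}.
\end{equation}

\emph{The second factor.} By rotational invariance of $W$, the variable $|f|^2$
is distributed as
\[
(1+\eta)Q_0\{(p-\beta Q_1)^2+\beta^2Q_1Q_2\},
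\]
where $Q_0,Q_1,Q_2$ are independent chi-squared variables on $n$, $p-1$ and
$n-1$ degrees of freedom. The fourth central moment of $Q_1$ is
$12(p-1)(p+3)\le16p^2$. Since $p>n\ge3$,
\[
\|p-\beta Q_1\|_4\le p/(1+\eta)+1+2\sqrt p\le5.5\sqrt{np}.
\]
Together with $\|\chi^2_j\|_2\le j+1$, this gives
\begin{equation}\label{eq:f}
(E_1|f|^4)^{1/2}\le(1+\eta)(n+1)(5.5^2+1)np\le42(1+\eta)n^2p .
\end{equation}

\emph{The third factor.} Let $L_*$ be the likelihood ratio for the prior
conditioned on $|\theta|^2\le2n\eta=\frac12\sqrt{np}$. This event has
probability at least $1/2$, so $L\ge L_*/2$. The even moments of a coordinate
of a uniform unit vector in $\mathbb R^j$ are at most those of $N(0,1/j)$, and
its odd moments vanish. Hence, for two independent draws $(\theta,v)$ and
$(\tilde\theta,\tilde v)$ from the conditioned prior,
\[
E_0L_*^2=E\exp\{(\theta^T\tilde\theta)(v^T\tilde v)\}
\le E\exp(g_1g_2/2)=(4/3)^{1/2},
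\]
where $g_1,g_2$ are independent standard normal variables. The function
$\log L_*$ is convex in $X$, and it is Lipschitz because the conditioned prior
has bounded support. Thus \eqref{eq:chen} applies, and
$E_0L^{-3}\le8(4/3)^3<19$. Combining this with \eqref{eq:tr}--\eqref{eq:f},
\[
\tr\Delta(\hat\Theta,0)\le2\cdot168^{1/2}\cdot19^{1/4}\,n\sqrt{np}
\le55\,n\sqrt{np},
\]
which proves (i).

\emph{Balls.} Let $\tau>0$. Set all columns of $\Theta$ to zero except the
first, $\theta$, and give $\theta$ the density
$\pi\propto(1-|\theta|^2/\tau)_+^j$ with $j=1+\sqrt{(n+2)/2}$. Then
$|\theta|^2/\tau$ has the Beta$(n/2,j+1)$ distribution, so
\[
E|\nabla\log\pi|^2=\frac{nj(n+2j)}{(j-1)\tau}=\frac{nN}{\tau},\qquad
N=(\sqrt{n+2}+\sqrt2)^2 .
\]
By the van Trees inequality \citep{GL}, every estimator of $\theta$ has Bayes
risk at least $n^2/(n+E|\nabla\log\pi|^2)=n\tau/(N+\tau)$. With
Theorem~\ref{th:main} for the lower bound, we obtain
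\begin{equation}\label{eq:sandwich}
\frac{(n-2)^2}{B(\tau)}\le\Gamma(\tau)\le\frac{nN}{N+\tau}.
\end{equation}
This also holds at $\tau=0$, where the upper bound is trivial.

The lower bound in (ii) follows from \eqref{eq:B} and $n-2\ge n/3$. Since
$n\le N\le5n$, \eqref{eq:sandwich} gives $(n+\tau)\Gamma(\tau)\le5n^2$, while
(i) gives $\sqrt{np}\,\Gamma(\tau)\le55n^2$. Adding these proves the upper
bound. Under the conditions of (iii), $N\sim n$, and $B(\tau)\sim n+\tau$
because $m\le\sqrt{np}$. So (iii) also follows from \eqref{eq:sandwich}.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] Part (i) has to concern an average over directions. Applying the
James--Stein estimator to one column only is minimax, and gains $n-2$ in that
direction at the origin.

\item[(b)] The term $\sqrt{np}$ is the order of the squared signal strength at
which a rank one mean becomes detectable; see \citet{BBP} and \citet{OMH}.
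Conditioned second moment calculations are standard in that problem
\citep{PWBM}. Using a risk constraint at one parameter to limit performance at
another is the idea of \citet{BL}. The constant in (iii) is the one familiar
from \citet{Pinsker} for a single column.
\end{enumerate}

\section{Symmetric errors}

Theorem~\ref{th:aks} is not confined to normal data, and neither is the
improvement from $p^{-1}$ to $p^{-1/2}$. Let $X=\Theta+Z$, where $Z$ and $-Z$
have the same distribution and $E(Z^TZ)=nI_p$. Define the gain by
\eqref{eq:gain} with $\sigma=1$. Suppose that constants $\rho,\kappa,\omega$
are known such that, whenever $\|A\|_F=1$,
\begin{equation}\label{eq:mom}
E\langle A,Z\rangle^2\le\rho,\qquad \|\langle A,Z\rangle\|_8\le\kappa,\qquad
\big\|\,\|Z\|_F^2-np\,\big\|_4\le\omega .
\end{equation}
We assume neither independence of the columns nor a cross-product inequality.

\begin{Theorem}\label{th:sym}
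Let $n>2\rho$ and $0<a<2$. Put
\[
c=a(n-2\rho),\qquad \delta=\frac{(2-a)(n-2\rho)}{36n\kappa^2},\qquad
b=n+\frac{36\kappa^2}{\delta^2}+\frac{6\omega}{\delta},
\]
and $D=b+(\|X\|_F^2-np)_+$. Then $\hat\Theta=(1-c/D)X$ strictly dominates $X$,
with
\[
\Delta(\hat\Theta,\Theta)\succeq
\frac{a(2-a)(n-2\rho)^2}{2(b+\|\Theta\|_F^2)}\,I_p .
\]
\end{Theorem}

\begin{proof}
The entries of $Z$ have average variance $1$. Hence $\rho\ge1$, $\kappa\ge1$,
$n\ge3$ and $\delta\le1$. Put $T=\|\Theta\|_F^2$, $V=\|Z\|_F^2-np$ and
$\xi=\langle\Theta,Z\rangle/\sqrt T$, with $\xi=0$ if $T=0$. Then
$D=b+(T+2\sqrt T\xi+V)_+$. We compare $D$ with $D_0=b+T$.

From $T\le D+2\sqrt T|\xi|+|V|$ we get $T\le2D+4\xi^2+2|V|$, and so
\[
|D-D_0|\le2\sqrt T|\xi|+|V|\le3\sqrt D|\xi|+6\xi^2+2|V| .
\]
Since $D\ge b$, it follows that
\begin{equation}\label{eq:Omega}
|D_0/D-1|\le\Omega:=3|\xi|/\sqrt b+(6\xi^2+2|V|)/b .
\end{equation}
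The choice of $b$ gives $\|\Omega\|_4\le\delta/2+\delta^2/6+\delta/3\le\delta$.
Hence $\|(1+\Omega)^2-1\|_2\le3\delta$.

Fix a unit vector $\alpha$ and write $e=Z\alpha$, $\mu=\Theta\alpha$ and
$y=\mu+e$. We have
\[
|\mu|^2\le T,\qquad E|e|^2=n,\qquad E|y|^2\le D_0,
\]
and also $\||e|^2\|_2\le n\kappa^2$ and $\||y|^2\|_2\le2\kappa^2D_0$. By
\eqref{eq:Omega} and the Cauchy--Schwarz inequality,
\[
E(|y|^2/D^2)\le(1+6\kappa^2\delta)/D_0,\qquad
E(|e|^2/D)\ge n(1-\kappa^2\delta)/D_0 .
\]
Let $\tilde D$ be the value of $D$ when $Z$ is replaced by $-Z$. It too
satisfies \eqref{eq:Omega}, and $|D-\tilde D|\le4\sqrt T|\xi|$. By symmetry,
\[
\begin{split}
|E(\mu^Te/D)|&=\tfrac12\big|E\{\mu^Te\,(1/D-1/\tilde D)\}\big|\\
&\le\frac{2\sqrt T}{D_0^2}E\{|\mu^Te|\,|\xi|(1+\Omega)^2\}
\le\frac{2(\rho+3\kappa^2\delta)}{D_0}.
\end{split}
\]
Combining these three estimates,
\[
\begin{split}
\alpha^T\Delta\alpha&=2cE\{(|e|^2+\mu^Te)/D\}-c^2E(|y|^2/D^2)\\
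&\ge\frac c{D_0}\big\{(2-a)(n-2\rho)-\kappa^2\delta(6c+2n+12)\big\}.
\end{split}
\]
Since $6c+2n+12\le18n$, the expression in braces is at least
$(2-a)(n-2\rho)/2$.
\end{proof}

\noindent Comments
\begin{enumerate}
\item[(a)] Suppose the columns $z_j$ of $Z$ are independent and symmetric, with
covariance matrices of trace $n$ and largest eigenvalue at most $\rho<n/2$.
Suppose also that $\|v^Tz_j\|_8\le\kappa_0$ for all unit $v$. Khintchine's
inequality allows $\kappa=\sqrt7\kappa_0$, and expanding the fourth moment of
$\sum_j(|z_j|^2-n)$ allows $\omega=3\kappa_0^2n\sqrt p$. For fixed
$n,a,\rho,\kappa_0$, the gain is then at least a constant times
$1/(\sqrt p+\|\Theta\|_F^2)$. The columns may have different and unknown
distributions. By Theorem~\ref{th:opt}, the order $p^{-1/2}$ cannot be improved
over any such class which contains the standard normal law.

\item[(b)] Adding a large constant to the denominator is a device of
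\citet{Stein56}, used for non-normal vectors by \citet{Brown} and
\citet{Shin}. The condition $n>2\rho$ corresponds to the trace condition of
\citet{Bock}. The improvement in $p$ comes from centering $\|X\|_F^2$, so that
$b$ has only to cover its fluctuations.
\end{enumerate}

\section{Discussion}

Theorem~\ref{th:main} extends at once in two directions.
\begin{enumerate}
\item[(a)] If the rows are independent and normal with known covariance matrix
$\Sigma$, apply \eqref{eq:est} to $XA$, where $AA^T=\Sigma^{-1}$, and transform
back. Then $\lambda$ is the largest eigenvalue of $X\Sigma^{-1}X^T$. Unlike the
columnwise estimator of \citet{AKS}, the result does not depend on the choice
of $A$.

\item[(b)] The unknown variance estimator dominates $X$ for every $\sigma^2$.
By conditioning, it still does so when $\sigma^2$ is random with finite mean.
This covers jointly multivariate $t$ errors and residuals with finite variance.
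\end{enumerate}

The estimator \eqref{eq:est} is optimal in the sense of Theorem~\ref{th:opt},
but we do not claim that it dominates the earlier estimators. If one column of
$\Theta$ is very large, it shrinks all columns very little, whereas the
columnwise and Efron--Morris estimators still gain in other directions. Because
the loss is convex, the average of \eqref{eq:est} and any other minimax
estimator has at least the average of their two gain matrices. Both advantages
can thus be kept at the cost of a factor of two.

Some questions remain. We have not found the exact constant for $\Gamma(\tau)$
when $n+\tau=O(\sqrt{np})$. Also, Theorem~\ref{th:aks} permits skewed errors,
and a different unknown variance in each column. We do not know the best
possible gain in those settings.

\end{document}
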